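\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dQ}{\mathbb{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\oX}{\overline{X}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\liml}{\overset{\mathcal{L}}{\longrightarrow}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{How well can the memory of the\\ Elephant Random Walk be estimated?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurate a strongly consistent estimator of the memory parameter $p$ of the elephant random walk can be when $3/4<p<1$. The known limit theorems suggest a mean squared error of order $n^{3-4p}$. We prove that any estimator which is strongly consistent at the diffusive value $3/2-p$ has, for infinitely many $n$, a mean squared error at $p$ of at least $(c_p+o(1))\sqrt{n^{3-4p}\log\log n}$, and we identify the best constant $c_p$. The quasi-maximum likelihood estimator of Bercu and Laulin misses this bound by a factor of order $\sqrt{\log n/\log\log n}$. Adding one explicit term gives an estimator which attains the bound for all $3/4<p<1$, is strongly consistent on $[0,1]$ and is efficient in the diffusive regime. We also obtain a test of superdiffusivity whose type II error is asymptotically minimal for all $3/4<p<1$, at levels tending to zero more slowly than any power of $n$. The proofs combine a forward supermartingale with a time reversal of the walk.

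\medskip
\noindent\textbf{MSC:} primary 62M05; secondary 60G50; 60G42; 62F12

\noindent\textbf{Keywords:} Elephant random walk; Lower bounds; Strong consistency; Optimal tests; Time reversal
\end{abstract}

\section{Introduction}

The elephant random walk (ERW) of Sch\"utz and Trimper \cite{ST} is a walk on the integers in which each step is drawn from the whole past. It starts from $S_0=0$, and its first step $X_1$ equals $1$ with probability $q$ and $-1$ otherwise. At time $n\geq1$, an index $k$ is drawn uniformly in $\{1,\ldots,n\}$ and $S_{n+1}=S_n+X_{n+1}$, where
\begin{equation}
X_{n+1}=\begin{cases}+X_k&\text{with probability } p,\\ -X_k&\text{with probability } 1-p.\end{cases}
\end{equation}
We fix $q$ in $[0,1]$, write $\dP_p$ for the law of the walk with memory $p$, and set
\[
a=2p-1,\qquad \theta=a-\frac12=\frac{4p-3}{2}.
\]
The walk is diffusive for $p<3/4$, critical for $p=3/4$ and superdiffusive for $p>3/4$. If $3/4<p<1$, then $S_n/n^a$ converges almost surely to a random variable $L$, see \cite{BB,B18,CGS}. Gu\'erin, Laulin and Raschel \cite[Theorem 1.3]{GLR} proved that $L$ has a positive, bounded and smooth density $f_p$. By symmetry, $f_p(0)$ does not depend on $q$. Trinas and Valle \cite[Theorem 3.1]{TV} obtained the local limit theorem
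\begin{equation}\label{LLT}
\lim_{n\to\infty}\ \sup_{s\equiv n\ (\mathrm{mod}\ 2)}\Big|\frac{n^a}{2}\dP_p(S_n=s)-f_p\Big(\frac{s}{n^a}\Big)\Big|=0.
\end{equation}

Bercu and Laulin \cite{BL} proposed to estimate $p$ by the quasi-maximum likelihood estimator
\begin{equation}
\wh p_n=\frac{2}{V_n}\sum_{k=1}^{n-1}\frac{S_k}{k}\Big(X_{k+1}+\frac{S_k}{k}\Big),
\qquad V_n=4\sum_{k=1}^{n-1}\Big(\frac{S_k}{k}\Big)^2.
\end{equation}
They showed that $\wh p_n\to p$ almost surely for every $p$, and that
\begin{align}
&\frac{V_n}{\log n}\to\frac{4}{3-4p}\ \text{ a.s.},\quad \sqrt{\log n}\,(\wh p_n-p)\liml\cN\Big(0,\frac{3-4p}{4}\Big)&&\text{if } p<3/4,\label{BLD}\\
&\frac{V_n}{4(\log n)^2}\liml\Lambda=\int_0^1B_t^2\,dt&&\text{if } p=3/4,\label{BLC}\\
&\frac{V_n}{n^{2\theta}}\to\frac{2L^2}{\theta}\ \text{ a.s.},\quad \sqrt{V_n}\,(\wh p_n-p)\liml\cN(0,1)&&\text{if } 3/4<p<1,\label{BLS}
\end{align}
where $(B_t)$ is a standard Brownian motion. They also proved local asymptotic normality in the diffusive regime and mixed normality in the superdiffusive regime. These properties concern limit laws. They do not give the mean squared error of $\wh p_n$ or the probability of a large error, and we know of no lower bound for these quantities in the superdiffusive regime.

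We show that, for $3/4<p<1$, both are governed by
\begin{equation}\label{RHO}
\rho_n(p)=\frac{2f_p(0)}{n^{\theta}}\sqrt{\frac{\log\log n}{\theta}}.
\end{equation}
Every strongly consistent estimator has a mean squared error of at least $(\theta^2+o(1))\rho_n(p)$ for infinitely many $n$. This is larger than the square root of the order $n^{-2\theta}$ suggested by \eqref{BLS}. The bound is reached neither by $\wh p_n$ nor by the maximum likelihood estimator. It is reached, with its constant, by the estimator defined for $n\ge3$ by
\begin{equation}\label{PTILDE}
\wt p_n=\wh p_n+\frac{2\log n}{V_n}\1_{\{J_n>t_n\}},
\qquad J_n=\frac{2S_n^2\log n}{nV_n},\qquad t_n=\log\log n+\sqrt{\log\log n}.
\end{equation}

The obstruction is that a walk with memory $p$ can imitate a diffusive walk with memory $3/2-p$. The change of measure between these two walks is due to Qin \cite[Proposition 3.7]{Qin}, who used it for exit times. Mohamed \cite{Mo} related it to $f_p(0)$ and reversed time in the limiting diffusion. Trinas \cite{Tr} found the order $f_p(0)n^{-\theta}$ in the tail of the last return to zero. The closest statistical work is that of Bercu, Coutin and Savy \cite{BCS}, who obtained sharp large deviations for the maximum likelihood estimator of an explosive Ornstein--Uhlenbeck process. Theorem \ref{T-QMLE} below is a counterpart of the flat part of their rate function, whereas our lower bounds apply to arbitrary estimators. The idea that accuracy at one parameter value has a price at another is that of constrained risk inequalities \cite{BrL}. An iterated logarithm as the price of almost sure correctness appears, in other problems, in Farrell \cite{Fa} and in Hannan and Quinn \cite{HQ}.

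Section 2 compares the two memories and motivates $\wt p_n$. Section 3 states the results on estimation and testing. Appendix A contains the martingale estimates, from which the theorems are deduced in Appendix B.

\section{Mirror memories}

Let $\cF_n=\sigma(X_1,\ldots,X_n)$, $\oX_n=S_n/n$ and $Z_n=S_n/\sqrt n$. For $x=\pm1$,
\begin{equation}\label{TRANS}
\dP_p(X_{n+1}=x\mid\cF_n)=\frac12\big(1+ax\oX_n\big).
\end{equation}
Up to a term free of $p$, the log-likelihood is therefore $\ell_n(p)=\sum_{k=1}^{n-1}\log(1+a\oX_kX_{k+1})$. Put
\[
U_n=\sum_{k=1}^{n-1}\oX_kX_{k+1},\qquad W_n=\sum_{k=1}^{n-1}\oX_k^2,\qquad
K_n=\sum_{k=1}^{n-1}|\oX_k|^3,\qquad \Gamma_n=\sum_{k=1}^{n-1}\frac{|\oX_k|}{k},
\]
so that $V_n=4W_n$. The letters $c,C$ denote positive constants, independent of $n$, which may change from line to line. Unless followed by ``a.s.'', a bound $O(\cdot)$ holds on every path with a deterministic constant. Since $|\oX_1|=1$, the sums $W_n,K_n,\Gamma_n$ are at least $1$ for $n\ge2$. H\"older's inequality gives $\Gamma_n\le C\sqrt{W_n}$ and $\Gamma_n\le CK_n$.

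As $X_{k+1}^2=1$, we have
\begin{equation}\label{ITO0}
Z_{k+1}^2-Z_k^2=\frac{k}{k+1}\big(2\oX_kX_{k+1}-\oX_k^2\big)+\frac1{k+1}.
\end{equation}
Summation over $k$ yields
\begin{equation}\label{ITO}
2U_n-W_n=Z_n^2-\log n+O(\Gamma_n).
\end{equation}
For $0<p<1$, Taylor's formula gives $\ell_n(p)=aU_n-a^2W_n/2+O(K_n)$. Since $a^2-1/4=\theta+\theta^2$, it follows that
\begin{equation}\label{LR}
\ell_n(p)-\ell_n(3/4)=\frac\theta2\big(Z_n^2-\log n\big)-\frac{\theta^2}{2}W_n+O(K_n).
\end{equation}
For $3/4<p<1$, we call
\[
p^*=\frac32-p=p-\theta
\]
the mirror memory of $p$. Replacing $p$ by $p^*$ changes the sign of $\theta$, so $W_n$ cancels from the likelihood ratio, as in \cite{Qin}:
\begin{equation}\label{MIRROR}
\frac{d\dP_p}{d\dP_{p^*}}\Big|_{\cF_n}=n^{-\theta}\exp\big(\theta Z_n^2+O(K_n)\big).
\end{equation}
A typical path of memory $p^*$ is thus only about $n^\theta$ times less likely under $\dP_p$. On such a path, a consistent estimator returns a value near $p^*$.

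The correction in \eqref{PTILDE} comes from the following approximation under $\dP_p$, made precise in Lemma \ref{L-ERR}:
\[
\wh p_n-p\approx-\frac{2\log n}{V_n}\approx-\frac{\theta\log n}{Z_n^2+\log n}.
\]
Adding $2\log n/V_n$ removes this error. However, by \eqref{BLD}, the added term does not vanish in the diffusive regime. We therefore add it only when $J_n$ exceeds the values that a diffusive walk would produce.

\section{Main results}

An estimator is any sequence $(T_n)$ of real random variables with $T_n$ measurable with respect to $\cF_n$. We begin with the lower bound.

\begin{theorem}\label{T-LOW}
Let $3/4<p<1$, $0<\delta<\theta$ and $r>0$. If an estimator $(T_n)$ converges to $p^*$ almost surely under $\dP_{p^*}$, then
\begin{equation}\label{LOW}
\limsup_{n\to\infty}\frac{\dP_p(|T_n-p|>\delta)}{\rho_n(p)}\geq1
\qquad\text{and}\qquad
\limsup_{n\to\infty}\frac{\E_p[|T_n-p|^r]}{\rho_n(p)}\geq\theta^r.
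\end{equation}
If instead $\E_{p^*}[(T_n-p^*)^2]=O(1/\log n)$, both inequalities hold with $\liminf$ in place of $\limsup$.
\end{theorem}

The estimator $\wt p_n$ satisfies the first assumption.

\begin{theorem}\label{T-AS}
For every $p$ in $[0,1]$, $\wt p_n$ converges to $p$ almost surely.
\end{theorem}

\subsection{The diffusive and critical regimes}

The statistic $J_n$ obeys a non-asymptotic inequality which is uniform up to the critical point.

\begin{theorem}\label{T-J}
For all $n\geq2$ and $1\le t\le1+(\log n)/4$,
\begin{equation}
\sup_{0\le p\le3/4}\dP_p(J_n>t)\leq66\,te^{-t}.
\end{equation}
In particular, $\dP_p(\wt p_n\neq\wh p_n)=o(1/\log n)$ uniformly in $0\le p\le3/4$.
\end{theorem}

As a consequence, $\wt p_n$ is efficient in the diffusive regime, and it also satisfies the second assumption of Theorem \ref{T-LOW}.

\begin{theorem}\label{T-DR}
For $0\le p<3/4$,
\begin{equation}
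\sqrt{\log n}\,(\wt p_n-p)\liml\cN\Big(0,\frac{3-4p}{4}\Big)
\qquad\text{and}\qquad
\E_p[(\wt p_n-p)^2]\sim\frac{3-4p}{4\log n}.
\end{equation}
\end{theorem}

\subsection{The superdiffusive regime}

The next result shows that Theorem \ref{T-LOW} is sharp, for the error probabilities and for all $r>1$ at once.

\begin{theorem}\label{T-SR}
Let $3/4<p<1$. Then $\sqrt{V_n}(\wt p_n-p)\liml\cN(0,1)$ and, for all $0<\delta<\theta$ and $r>1$,
\begin{equation}\label{UP}
\dP_p(|\wt p_n-p|>\delta)\sim\rho_n(p)
\qquad\text{and}\qquad
\E_p[|\wt p_n-p|^r]\sim\theta^r\rho_n(p).
\end{equation}
\end{theorem}

Without the correction, the iterated logarithm becomes a single logarithm.

\begin{theorem}\label{T-QMLE}
Let $3/4<p<1$. For all $0<\delta<\theta$ and $r>1$,
\begin{align}
\dP_p(|\wh p_n-p|>\delta)&\sim2f_p(0)\sqrt{\frac\theta\delta-1}\ \frac{\sqrt{\log n}}{n^\theta},\label{QP}\\
\E_p[|\wh p_n-p|^r]&\sim\theta^rf_p(0)\Big(\int_{\mathbb R}\frac{du}{(1+u^2)^r}\Big)\frac{\sqrt{\log n}}{n^\theta}.\label{QR}
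\end{align}
Moreover, for $n$ large, the maximum likelihood estimator is at distance at least $\theta/2$ from $p$ with probability at least $c\,n^{-\theta}\sqrt{\log n}$.
\end{theorem}

\begin{remark}
Theorem \ref{T-LOW} measures the cost of not knowing the regime. Indeed, by Lemma \ref{L-ERR}, the estimator $\wh p_n+2\log n/V_n$ has mean squared error $o(n^{-\theta})$ for $3/4<p<1$. Under $\dP_{p^*}$, it converges to $p$ rather than to $p^*$.
\end{remark}

\begin{remark}
Under strong consistency alone, the $\limsup$ in \eqref{LOW} cannot be replaced by a $\liminf$. To see this, lower $t_n$ to $\sqrt{\log\log n}$ along a sufficiently sparse sequence of times. Strong consistency is preserved, by Theorem \ref{T-J} and the Borel--Cantelli lemma. Along that sequence, the error probability is $o(\rho_n(p))$ by Lemma \ref{L-ERR}.
\end{remark}

\subsection{Statistical tests}

We identify a test with its acceptance region $A\in\cF_n$. For $3/4<p<1$, the smallest type II error of a test of $p^*$ against $p$ at level $\alpha$ is
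\[
\beta_n(p,\alpha)=\min\big\{\dP_p(A):A\in\cF_n,\ \dP_{p^*}(A^c)\le\alpha\big\}.
\]
We can find its asymptotic value however fast the level goes to zero.

\begin{theorem}\label{T-NP}
Let $3/4<p<1$. For every sequence $(\alpha_n)$ in $]0,1[$ tending to zero,
\begin{equation}\label{NP}
\beta_n(p,\alpha_n)\sim\dP_p\big(\theta n^{2\theta}L^2\le\log(1/\alpha_n)\big).
\end{equation}
In particular, if $\log(1/\alpha_n)=o(n^{2\theta})$, then
\begin{equation}\label{NP2}
\beta_n(p,\alpha_n)\sim\frac{2f_p(0)}{n^\theta}\sqrt{\frac{\log(1/\alpha_n)}{\theta}}.
\end{equation}
\end{theorem}

Consider now the problem of detecting superdiffusivity,
\[
\cH_0:\ p\le3/4\qquad\text{against}\qquad\cH_1:\ 3/4<p<1.
\]
A test of level $\alpha_n$ has type II error at least $\beta_n(p,\alpha_n)$ at $p$. A single test reaches this bound asymptotically for all $p$.

\begin{theorem}\label{T-UMP}
Assume that $\alpha_n\to0$ and $\log(1/\alpha_n)=o(\log n)$, and let $u_n>1$ solve $66u_ne^{-u_n}=\alpha_n$. The test which rejects $\cH_0$ when $J_n>u_n$ has level $\alpha_n$ on the whole of $\cH_0$ as soon as $u_n\le1+(\log n)/4$. For every $3/4<p<1$,
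\begin{equation}
\dP_p(J_n\le u_n)\sim\beta_n(p,\alpha_n).
\end{equation}
\end{theorem}

For comparison, the test of \cite{BL} against superdiffusivity has a fixed level and accepts when $V_n\le4\lambda(\log n)^2$, for a constant $\lambda>0$. We shall see that its type II error is of larger order:
\begin{equation}\label{BLTEST}
\dP_p\big(V_n\le4\lambda(\log n)^2\big)\sim2f_p(0)\sqrt{2\theta\lambda}\ \frac{\log n}{n^\theta}.
\end{equation}
If the null hypothesis is reduced to $p=3/4$, the mirror memory no longer interferes and the error can be smaller than any power of $n$.

\begin{theorem}\label{T-CR}
Let $0<\alpha<1$ and define $\lambda$ by $\dP(\Lambda\le\lambda)=\alpha$. If $A_n\in\cF_n$ and $\limsup\dP_{3/4}(A_n^c)\le\alpha$, then for every $0<p<1$ with $p\ne3/4$,
\begin{equation}\label{CR}
\liminf_{n\to\infty}\frac{\log\dP_p(A_n)}{(\log n)^2}\geq-\frac{\lambda(4p-3)^2}{8}.
\end{equation}
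The test $A_n=\{V_n\ge4\lambda(\log n)^2,\ S_n^2\le n(\log n)^{3/2}\}$ has asymptotic level $\alpha$, and for this test the ratio in \eqref{CR} converges to the right-hand side for all these $p$.
\end{theorem}

This last test rejects for small values of $V_n$, even when the alternative is superdiffusive.

\appendix
\setcounter{section}{1}\setcounter{equation}{0}\setcounter{theorem}{0}\setcounter{subsection}{0}
\section*{Appendix A. Forward and backward martingales}

We shall use Hoeffding's lemma in the form $\E[e^{t(X-\E X)}]\le e^{t^2/2}$ for $X$ with values in $\{-1,1\}$. As in \cite{BL}, the sequence $M_n=U_n-aW_n$ is a martingale with increments $\oX_k(X_{k+1}-a\oX_k)$. The definition of $\wh p_n$ and \eqref{ITO} give
\begin{equation}\label{MN}
\wh p_n-p=\frac{M_n}{2W_n},\qquad M_n=\frac12\big(Z_n^2-\log n\big)-\theta W_n+O\big(\sqrt{W_n}\big).
\end{equation}

\subsection{A forward supermartingale}

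\begin{lemma}\label{L-FOR}
Let $0\le p\le3/4$ and $\kappa=-\theta\in[0,3/2]$. For all $n\ge1$, $0\le h\le1/2$ and $0\le y<1$,
\begin{equation}\label{FOR}
\E_p\Big[\exp\Big(\Big(y(\kappa+h)-\frac h2\Big)Z_n^2-h\Big(\kappa+\frac h2\Big)W_n\Big)\Big]\le\frac{12}{1-y}\,n^{-h/2}.
\end{equation}
\end{lemma}

\begin{proof}
Since $S_{k+1}^2=S_k^2+2S_kX_{k+1}+1$, Hoeffding's lemma shows that for every real $g$,
\begin{equation}\label{ONESTEP}
\E_p\big[e^{gS_{k+1}^2}\mid\cF_k\big]\le\exp\Big(g+g\Big(1+\frac{2a}k+2g\Big)S_k^2\Big).
\end{equation}
Let $\varphi=\kappa+h\le2$, $\nu=h(\kappa+h/2)$ and $\omega_k=2k/(k+1)^2\le1/2$. Starting from $y_n=y$, define for $k=n-1,\ldots,1$
\[
y_k=y_{k+1}\big(1-\varphi\omega_k(1-y_{k+1})\big)\in[0,y].
\]
Put $\gamma_k=\varphi y_k-h/2$ and $g_k=\gamma_k/k$. We have $2a=1-2\kappa$, $1/(k+1)\ge\omega_k/2$ and $2\kappa\gamma_{k+1}+\nu=2\kappa\varphi y_{k+1}+h^2/2\geq0$. Therefore
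\begin{align*}
kg_{k+1}\Big(1+\frac{2a}k+2g_{k+1}\Big)-\frac\nu k
&\le\gamma_{k+1}+\omega_k\gamma_{k+1}^2-\frac{2\kappa\gamma_{k+1}+\nu}{k+1}\\
&\le\gamma_{k+1}+\omega_k\Big(\gamma_{k+1}^2-\kappa\gamma_{k+1}-\frac\nu2\Big)\\
&=\gamma_{k+1}-\omega_k\varphi^2y_{k+1}(1-y_{k+1})=kg_k.
\end{align*}
Together with \eqref{ONESTEP}, this shows that $\exp(g_kS_k^2-\nu W_k-g_1-\cdots-g_k)$, $1\le k\le n$, is a supermartingale starting from $1$. The left-hand side of \eqref{FOR} is thus at most
\[
\exp(g_1+\cdots+g_n)\le n^{-h/2}\exp\Big(\sum_{k=1}^n\frac{\varphi y_k}{k}\Big).
\]
Now $1-y_{k-1}=(1-y_k)(1+\varphi\omega_{k-1}y_k)$, and $\log(1+u)\ge2u/3$ on $[0,1]$. Hence $\frac23\sum_{k=2}^n\varphi\omega_{k-1}y_k\le-\log(1-y)$. Since $\omega_0=0$ and $1/k-2\omega_{k-1}/3=(4-k)/(3k^2)$, we obtain
\[
\sum_{k=1}^n\frac{\varphi y_k}{k}\le-\log(1-y)+2\Big(1+\frac16+\frac1{27}\Big)\le\log\frac{12}{1-y}.\qedhere
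\]
\end{proof}

The choices $h=0$ and $y=1/2$ give respectively
\begin{equation}\label{FOR2}
\E_p\big[e^{y\kappa Z_n^2}\big]\le\frac{12}{1-y}
\qquad\text{and}\qquad
\E_p\big[e^{-h(\kappa+h/2)W_n}\big]\le24\,n^{-h/2}.
\end{equation}

\subsection{Time reversal}

In the rest of this appendix, $3/4<p<1$, so that $0<\theta<1/2$. Let $F(x)=\dP_p(|L|\le x)$. As $f_p$ is positive and continuous, summation of \eqref{LLT} gives
\begin{equation}\label{BALL}
\dP_p(|Z_n|\le z)\sim F(zn^{-\theta})\qquad\text{uniformly in } z\ge1.
\end{equation}
Indeed, this is a Riemann sum for $z\le Dn^\theta$, and for larger $z$ both sides lie between $F(D)-o(1)$ and $1$. Note that $F(x)\sim2f_p(0)x$ as $x\to0$.

We need to describe the whole path on the rare events in \eqref{BALL}. Fix an integer $m_0\ge2a/(1-a)$, which implies $m_0\geq3$. For $n>m_0$ and an integer $|s|\le n$, let $\dQ_{n,s}$ be the law of the following chain $S_n=s,S_{n-1},\ldots,S_{m_0}$. Given $S_n,\ldots,S_k$ with $k>m_0$, put
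\[
\mu_k=\frac{aS_k}{k-1-a}.
\]
If $|S_k|\le k$, then $|\mu_k|\le1$ and we draw $X_k$ in $\{-1,1\}$ with mean $\mu_k$. Otherwise, we set $X_k=\mu_k$. In both cases, $S_{k-1}=S_k-X_k$. We also write $\dQ_{n,s}[\,\cdot\,]$ for the expectation.

\begin{lemma}\label{L-REV}
For every nonnegative function $\Psi$ of $(S_{m_0},\ldots,S_n)$,
\begin{equation}\label{REV}
\E_p\big[\Psi\1_{\{S_n=s\}}\big]\le(m_0/n)^{a}\,\dQ_{n,s}[\Psi].
\end{equation}
For $m_0\le k\le n$, the mean $e_k=\dQ_{n,s}[Z_k]$ satisfies, for all real $t$,
\begin{equation}\label{SUBG}
|e_k|\le\frac{|s|}{\sqrt n}\Big(\frac kn\Big)^\theta,\qquad
\dQ_{n,s}\big[e^{t(Z_k-e_k)}\big]\le e^{t^2\sigma_k^2/2},\qquad\sigma_k^2=\frac1{2\theta}+\frac1k.
\end{equation}
Moreover, there is a sequence $d_n\to0$ such that for all $z\ge1$,
\begin{equation}\label{KN}
\E_p\big[K_n\1_{\{|Z_n|\le z\}}\big]\le Czn^{-\theta}\big(1+d_nz^3n^{-\theta}\big).
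\end{equation}
\end{lemma}

\begin{proof}
By \eqref{TRANS}, the ERW moves from $u-x$ at time $k-1$ to $u$ at time $k$, where $x=\pm1$, with probability
\[
\frac12\Big(1+\frac{ax(u-x)}{k-1}\Big)=\Big(1-\frac a{k-1}\Big)\cdot\frac12\Big(1+\frac{axu}{k-1-a}\Big).
\]
The last factor is the transition probability of the reversed chain from $u$ to $u-x$. We multiply along a path, bound the probability of its position at time $m_0$ by $1$, and use $\prod_{k=m_0}^{n-1}(1-a/k)\le(m_0/n)^a$. This proves \eqref{REV}, which extends to paths the bound $\dP_p(S_n=s)=O(n^{-a})$ of \cite{TV}.

Let $\eta_k=X_k-\mu_k$. Under $\dQ_{n,s}$ and given $S_n,\ldots,S_k$, this variable is centered and its Laplace transform is at most $e^{t^2/2}$. Solving $S_{k-1}=S_k-\mu_k-\eta_k$ gives
\[
S_k=b_{k,n}s-\sum_{j=k}^{n-1}b_{k,j}\eta_{j+1},\qquad
0\le b_{k,j}=\prod_{i=k}^{j-1}\Big(1-\frac a{i-a}\Big)\le\Big(\frac kj\Big)^a.
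\]
Since $\sum_{j\ge k}(k/j)^{2a}\le1+k/(2\theta)$, we obtain \eqref{SUBG}.

For $|s|\le z\sqrt n$, it follows that $\dQ_{n,s}[|Z_k|^3]\le C(1+z^3(k/n)^{3\theta})$. Apply \eqref{REV} to $\Psi=m_0+\sum_{k=m_0}^nk^{-3/2}|Z_k|^3\ge K_n$ and sum over these $s$. We find \eqref{KN} with $d_n=n^{-2\theta}\sum_{k\le n}k^{3\theta-3/2}$, which tends to zero because $3\theta-3/2<2\theta-1$.
\end{proof}

The next lemma says that the endpoint of the walk nearly determines $W_n$, even when this endpoint is atypical. Define
\[
R_n=Z_n^2+\log n,\qquad\xi_n=\frac{|R_n-2\theta W_n|}{\sqrt{R_n}}.
\]

\begin{lemma}\label{L-KEY}
For all $n>m_0$ and all $s$,
\begin{equation}\label{KEY}
\E_p\big[e^{\theta\xi_n/8}\1_{\{S_n=s\}}\big]\le Cn^{-a}.
\end{equation}
Consequently, for every $\eps>0$,
\begin{equation}\label{CONC}
\dP_p\Big(\Big|\frac{2\theta W_n}{R_n}-1\Big|>\eps\Big)=o(n^{-\theta}).
\end{equation}
\end{lemma}

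\begin{proof}
Let $N=\sum_{k=m_0+1}^n\oX_k\eta_k$ and, for real $h$,
\[
\Psi_h=\exp\Big(hN-\frac{h^2}2\sum_{k=m_0+1}^n\oX_k^2\Big).
\]
In the reversed chain, $\oX_k$ is known before $\eta_k$ is drawn. Hence $\dQ_{n,s}[\Psi_h]\le1$. On a path of the ERW, we have
\[
\oX_kX_k=\oX_{k-1}X_k+\frac{1-\oX_{k-1}X_k}{k},\qquad\oX_k\mu_k=a\oX_k^2+O\Big(\frac{|\oX_k|}k\Big),
\]
so that $N=M_n+\log n+O(\Gamma_n)$. By \eqref{MN}, $N=G_n+O(\sqrt{W_n})$ with $G_n=R_n/2-\theta W_n$. The sum of squares in $\Psi_h$ is at most $W_n$, since $\oX_n^2\le\oX_1^2$. Using $2C|h|\sqrt{W_n}\le C^2+h^2W_n$, we get
\[
\log\Psi_h\ge hG_n-h^2W_n-C=h\Big(1+\frac h\theta\Big)G_n-\frac{h^2R_n}{2\theta}-C,
\]
where $C$ does not depend on $h$. On $\{S_n=s\}$, the value of $R_n$ is deterministic and at least $1$, so we may take $h=\theta/(2\sqrt{R_n})$. As $|G_n|=\xi_n\sqrt{R_n}/2$, this gives $e^{\theta\xi_n/8}\le C(\Psi_h+\Psi_{-h})$, and \eqref{KEY} follows from \eqref{REV}.

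The event in \eqref{CONC} is $\{\xi_n>\eps\sqrt{R_n}\}$. By Markov's inequality, its probability is at most
\[
Cn^{-a}\sum_{s\in\mathbb Z}\exp\Big(-\frac{\theta\eps}{8}\sqrt{\log n+s^2/n}\Big)=o(n^{1/2-a})=o(n^{-\theta}).\qedhere
\]
\end{proof}

\begin{lemma}\label{L-ERR}
Let $\Delta_n=(1+\xi_n)^3/\sqrt{R_n}$. Then $\E_p[\Delta_n^r]=o(n^{-\theta})$ for every $r>1$, and
\begin{equation}\label{ERR}
\wh p_n+\frac{2\log n}{V_n}-p=O(\Delta_n),\qquad
\wh p_n-p=-\frac{\theta\log n}{R_n}+O(\Delta_n).
\end{equation}
In addition, if $u_n\to\infty$ and $u_n=o(\log n)$, then
\begin{equation}\label{JSR}
\dP_p(J_n\le u_n)\sim\frac{2f_p(0)}{n^\theta}\sqrt{\frac{u_n}\theta}.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{KEY},
\[
\E_p[\Delta_n^r]\le Cn^{-a}\sum_{s\in\mathbb Z}\Big(\log n+\frac{s^2}n\Big)^{-r/2}\le Cn^{-\theta}(\log n)^{(1-r)/2}.
\]
Either $2\theta W_n\ge R_n/2$ or $\xi_n^2\ge R_n/4$. Since $W_n\ge1$, in both cases $1/W_n\le4(1+\xi_n^2)/R_n$. Hence $|G_n|/W_n$ and $1/\sqrt{W_n}$ are $O(\Delta_n)$. By \eqref{MN}, the first quantity in \eqref{ERR} equals $(G_n+O(\sqrt{W_n}))/(2W_n)$, which gives the first estimate. The second one follows from
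\[
\frac{2\log n}{V_n}-\frac{\theta\log n}{R_n}=\frac{\log n}{R_n}\cdot\frac{G_n}{W_n}.
\]
Finally, write
\[
J_n=\frac{R_n}{2\theta W_n}\cdot\frac{\theta Z_n^2\log n}{Z_n^2+\log n}.
\]
By \eqref{CONC}, the first factor is within $\eps$ of $1$ outside an event of probability $o(n^{-\theta})$. For $u=o(\log n)$, the second factor is at most $u$ if and only if $Z_n^2\le u\log n/(\theta\log n-u)$, and this bound is equivalent to $u/\theta$. We apply \eqref{BALL} with $u=u_n/(1\pm\eps)$ and let $\eps\to0$ to obtain \eqref{JSR}.
\end{proof}

\setcounter{section}{2}\setcounter{equation}{0}\setcounter{theorem}{0}\setcounter{subsection}{0}
\section*{Appendix B. Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{T-LOW}]
Let $A_n=\{|T_n-p|>\delta\}$. Since $\E_p[|T_n-p|^r]\ge\delta^r\dP_p(A_n)$ and $\delta$ can be taken arbitrarily close to $\theta$, it suffices to bound $\dP_p(A_n)$. On $A_n^c$, we have $|T_n-p^*|\ge\theta-\delta$.

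Under the second assumption, $\dP_{p^*}(A_n^c)\le C/\log n$. The conclusion is then \eqref{NP2} with $\alpha_n=C/\log n$. The proof of \eqref{NP2}, given below, uses only Section 2 and Appendix A.

Under the first assumption, $\dP_{p^*}$-almost surely, only finitely many of the events $A_n^c$ occur. Suppose that $\limsup\dP_p(A_n)/\rho_n(p)<b<1$. We shall reach a contradiction by the second moment method, as in the lemma of Kochen and Stone \cite{KS}. All times below are taken large enough. Let
\[
z_n=b\sqrt{\frac{\log\log n}\theta},\qquad E_n=A_n^c\cap\{|Z_n|\le z_n,\ K_n\le D\},\qquad
Y_n=\frac{e^{\theta Z_n^2}}{z_n}\1_{E_n}.
\]
By \eqref{BALL}, $\dP_p(|Z_n|\le z_n)\sim b\rho_n(p)=2f_p(0)z_nn^{-\theta}$. By \eqref{KN}, $\dP_p(|Z_n|\le z_n,K_n>D)\le Cz_nn^{-\theta}/D$. We can thus fix $D$ so large that
\[
cz_nn^{-\theta}\le\dP_p(E_n)\le Cz_nn^{-\theta}.
\]
As $K_n\le D$ on $E_n$, formula \eqref{MIRROR} shows that for every nonnegative $\cF_n$-measurable $\Psi$,
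\begin{equation}\label{TRANSFER}
c\,\frac{n^\theta}{z_n}\E_p[\Psi\1_{E_n}]\le\E_{p^*}[\Psi Y_n]\le C\,\frac{n^\theta}{z_n}\E_p[\Psi\1_{E_n}].
\end{equation}
In particular, $c\le\E_{p^*}[Y_n]\le C$.

Now let $m<n$ and $g=\theta-z_m^{-2}>0$, so that $Y_m\le z_m^{-1}\exp(1+gZ_m^2)$. Combining \eqref{TRANSFER} with \eqref{REV} gives
\[
\E_{p^*}[Y_mY_n]\le\frac C{z_m}\max_{|s|\le z_n\sqrt n}\dQ_{n,s}\big[e^{gZ_m^2}\big].
\]
Since $\theta<1/2$, we have $1-2g\sigma_m^2\ge2z_m^{-2}-1/m\ge z_m^{-2}$. Write $e^{gx^2}$ as the mean of $e^{\sqrt{2g}\,x\zeta}$, with $\zeta$ standard Gaussian, and apply \eqref{SUBG}. This gives
\[
\dQ_{n,s}\big[e^{gZ_m^2}\big]\le\frac1{\sqrt{1-2g\sigma_m^2}}\exp\Big(\frac{ge_m^2}{1-2g\sigma_m^2}\Big)\le z_m\exp(z_m^2e_m^2).
\]
Consequently,
\begin{equation}\label{COV}
\E_{p^*}[Y_mY_n]\le C\exp\big(z_n^4(m/n)^{2\theta}\big).
\end{equation}
Let $\gamma=b^{-2}>1$ and $n_j=\lceil\exp(j^\gamma)\rceil$. For $i<j$, we have $n_i/n_j\le2\exp(-j^{\gamma-1})$, while $z_{n_j}^2=O(\log j)$. Hence \eqref{COV} gives $\E_{p^*}[Y_{n_i}Y_{n_j}]\le C$. On the diagonal, $Y_{n_j}\le(\log n_j)^{b^2}\le2j$, so that $\E_{p^*}[Y_{n_j}^2]\le Cj$. The sum $\Sigma_N=\sum_{j=N+1}^{2N}Y_{n_j}$ therefore satisfies
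\[
\E_{p^*}[\Sigma_N]\ge cN\qquad\text{and}\qquad\E_{p^*}[\Sigma_N^2]\le CN^2.
\]
By the Cauchy--Schwarz inequality, $\dP_{p^*}(\Sigma_N>0)\ge c^2/C$ for all large $N$. On this event, $A_{n_j}^c$ occurs for some $j>N$. Infinitely many of the $A_n^c$ thus occur with positive $\dP_{p^*}$-probability, which is the desired contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T-AS}]
As $\wh p_n$ is strongly consistent, it suffices to show that $\wt p_n-\wh p_n\to0$ almost surely. If $p=1$, then $V_n=4(n-1)$. If $3/4<p<1$, then \eqref{BLS} holds and $L\ne0$ almost surely. In both cases, $\log n/V_n\to0$.

If $p=3/4$ and $D\ge1$, the second bound in \eqref{FOR2} with $h=1/(2D)$ gives $\dP_p(W_n\le D\log n)\le24n^{-1/(8D)}$. The Borel--Cantelli lemma along $n=2^j$ and the monotonicity of $W_n$ show again that $\log n/V_n\to0$ almost surely.

Let $p<3/4$ and $\kappa=-\theta>0$. We prove that $J_n\le t_n$ eventually. The second bound in \eqref{FOR2}, with $h=\kappa\eps$ and $\eps=(\log n)^{-1/4}$, gives for $n$ large
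\[
\dP_p\big(2\kappa W_n\le(1-\eps)\log n\big)\le24\exp\Big(-\frac\kappa4\sqrt{\log n}\Big).
\]
Arguing along $n=2^j$ as before, we find
\begin{equation}\label{ASW}
\frac{\log n}{2\kappa W_n}\le1+O\big((\log n)^{-1/4}\big)\qquad\text{a.s.}
\end{equation}
For $u>1$, Doob's inequality and the first bound in \eqref{FOR2} with $y=1-1/u$ give
\[
\dP_p\Big(\max_{k\le n}\kappa\,\E_p[Z_n\mid\cF_k]^2>u\Big)\le12ue^{1-u}.
\]
Take $n=n_j=\lceil\exp(j/\log j)\rceil$ and $u=\log j+3\log\log j$. These probabilities are summable in $j$. For $n_{j-1}<k\le n_j$, we have $\log\log k=\log j-\log\log j+o(1)$ and
\[
\E_p[Z_{n_j}\mid\cF_k]=Z_k\sqrt{\frac k{n_j}}\prod_{i=k}^{n_j-1}\Big(1+\frac ai\Big)=Z_k\Big(1+O\Big(\frac1{\log j}\Big)\Big).
\]
Hence $\kappa Z_n^2\le\log\log n+O(\log\log\log n)$ a.s. By \eqref{ASW}, the same bound holds for $J_n=Z_n^2\log n/(2W_n)$, which is therefore eventually smaller than $t_n$.
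\end{proof}

\subsection{The diffusive and critical regimes}

\begin{proof}[Proof of Theorem \ref{T-J}]
We may assume that $t>1$. Apply Lemma \ref{L-FOR} with
\[
h=\frac{2(t-1)}{\log n},\qquad1-y=\frac{\kappa+h/2}{t(\kappa+h)}\ge\frac1{2t}.
\]
The exponent in \eqref{FOR} becomes
\[
\Big(\kappa+\frac h2\Big)\Big(1-\frac1t\Big)\Big(Z_n^2-\frac{2tW_n}{\log n}\Big),
\]
which is positive when $J_n>t$. Thus $\dP_p(J_n>t)\le24te^{1-t}\le66te^{-t}$. The last assertion holds because $t_ne^{-t_n}=o(1/\log n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T-DR}]
The asymptotic normality follows from \eqref{BLD} and Theorem \ref{T-J}. By \eqref{FOR2}, the sequence $(Z_k)$ is bounded in $L^8$. Burkholder's and Minkowski's inequalities then give
\[
\|M_n\|_8^2\le C\|W_n\|_4\le C\sum_{k<n}\frac{\|Z_k\|_8^2}{k}\le C\log n.
\]
The second bound in \eqref{FOR2} with $h=1/2$ yields $\dP_p(8W_n\le\log n)\le24n^{-1/8}$. Since $W_n\ge1$, the ratio $\log n/W_n$ is bounded in $L^8$. By \eqref{MN}, $\sqrt{\log n}\,(\wh p_n-p)$ is bounded in $L^4$, so its second moment converges to $(3-4p)/4$. The same is true for $\wt p_n$, because
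\[
\E_p[(\wt p_n-\wh p_n)^2]\le16\,\dP_p(J_n>t_n)+6(\log n)^2n^{-1/8}=o\Big(\frac1{\log n}\Big).\qedhere
\]
\end{proof}

\subsection{The superdiffusive regime}

\begin{proof}[Proof of Theorem \ref{T-SR}]
The asymptotic normality follows from \eqref{BLS}, since $\sqrt{V_n}|\wt p_n-\wh p_n|\le2\log n/\sqrt{V_n}$ tends to zero almost surely. The two estimates in \eqref{ERR} give
\[
|\wt p_n-p|\le\theta\1_{\{J_n\le t_n\}}+C\Delta_n.
\]
By Lemma \ref{L-ERR}, $\dP_p(J_n\le t_n)\sim\rho_n(p)$ and $\E_p[\Delta_n^r]=o(\rho_n(p))$. The upper bounds in \eqref{UP} follow from Markov's and Minkowski's inequalities. The lower bounds come from the second part of Theorem \ref{T-LOW}, which applies to $\wt p_n$ by Theorem \ref{T-DR}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T-QMLE}]
We use the second estimate in \eqref{ERR}. The inequality $\theta\log n/R_n>\delta$ is equivalent to $Z_n^2<(\theta/\delta-1)\log n$, and $\dP_p(C\Delta_n>\eps)=o(n^{-\theta})$ for every $\eps>0$. Applying \eqref{BALL} with $\delta\pm\eps$ in place of $\delta$ and letting $\eps\to0$, we obtain \eqref{QP}. Next, \eqref{LLT} and the boundedness and continuity of $f_p$ give
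\[
\E_p\Big[\Big(\frac{\log n}{R_n}\Big)^r\Big]
=\frac2{n^a}\sum_{s\equiv n\ (\mathrm{mod}\ 2)}\frac{f_p(s/n^a)+o(1)}{(1+s^2/(n\log n))^r}
\sim f_p(0)\frac{\sqrt{\log n}}{n^\theta}\int_{\mathbb R}\frac{du}{(1+u^2)^r}.
\]
Since $\E_p[\Delta_n^r]=o(n^{-\theta})$, Minkowski's inequality yields \eqref{QR}.

Finally, $\ell_n$ is concave and, by \eqref{ITO},
\[
\ell_n'(3/4)=2U_n-W_n+O(K_n)=Z_n^2-\log n+O(K_n).
\]
For $\eps$ small, every maximizer of $\ell_n$ is thus at most $3/4=p-\theta/2$ on the event $\{2Z_n^2\le\log n,\ K_n\le\eps\log n\}$. By \eqref{BALL} and \eqref{KN}, this event has probability at least $cn^{-\theta}\sqrt{\log n}$ for $n$ large.
\end{proof}

\subsection{Statistical tests}

\begin{proof}[Proof of Theorem \ref{T-NP}]
Let $z_n=\sqrt{\log(1/\alpha_n)/\theta}$, which tends to infinity. The right-hand side of \eqref{NP} is $F(z_nn^{-\theta})$. The function $F$ is continuous, equivalent to $2f_p(0)x$ at zero, and tends to $1$ at infinity. Hence $F(bx)/F(x)\to1$ as $b\to1$, uniformly in $x>0$.

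For $b>1$, apply \eqref{FOR2} at $p^*$, where $\kappa=\theta$, with $y=1/b$. We get $\dP_{p^*}(|Z_n|>bz_n)\le C\alpha_n^b\le\alpha_n$ for $n$ large. By \eqref{BALL},
\[
\beta_n(p,\alpha_n)\le(1+o(1))F(bz_nn^{-\theta}).
\]

For the converse, fix $0<b<1$ and $D>0$. Let $z=\min(bz_n,Dn^\theta)$ and $E=\{|Z_n|\le z,\ K_n\le\eps z^2\}$. By \eqref{KN},
\[
\dP_p(|Z_n|\le z,\ K_n>\eps z^2)\le\frac C\eps zn^{-\theta}(z^{-2}+Dd_n)=o(zn^{-\theta}).
\]
If $\dP_{p^*}(A^c)\le\alpha_n$, then \eqref{MIRROR} gives
\[
\dP_p(E\cap A^c)\le\alpha_nn^{-\theta}e^{(\theta+C\eps)z^2}\le n^{-\theta}=o(zn^{-\theta}),
\]
provided that $\eps$ is chosen with $(\theta+C\eps)b^2\le\theta$. As $F(x)\ge cx$ on $[0,D]$, we deduce from \eqref{BALL} that
\[
\beta_n(p,\alpha_n)\ge(1-o(1))F(zn^{-\theta})\ge(1-o(1))F(D)F(bz_nn^{-\theta}).
\]
Letting $b\to1$ in both bounds and $D\to\infty$ proves \eqref{NP}, and \eqref{NP2} is a special case.
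\end{proof}

\begin{proof}[Proof of Theorem \ref{T-UMP} and of \eqref{BLTEST}]
The level is given by Theorem \ref{T-J}. Since $u_n\sim\log(1/\alpha_n)$, the right-hand sides of \eqref{JSR} and \eqref{NP2} are equivalent, which proves the theorem. By \eqref{CONC}, the probability in \eqref{BLTEST} lies, up to $o(n^{-\theta})$, between the two values $\dP_p((1\pm\eps)R_n\le2\theta\lambda(\log n)^2)$. We conclude with \eqref{BALL} and let $\eps\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T-CR}]
Under $\dP_{3/4}$, identity \eqref{ITO0} gives $\E_{3/4}[Z_n^2]=\sum_{k\le n}1/k$. Moreover, $K_n=o(W_n)$ almost surely, because $\oX_n\to0$ \cite{B18} and $W_n\to\infty$. By \eqref{BLC} and \eqref{LR},
\[
\frac{\ell_n(p)-\ell_n(3/4)}{(\log n)^2}\liml-\frac{\theta^2\Lambda}2\qquad\text{under }\dP_{3/4}.
\]
The distribution function of $\Lambda$ is continuous and strictly increasing on $]0,\infty[$. For $\eps>0$, the event that the left-hand side exceeds $-\theta^2(\lambda+\eps)/2$ thus has a limiting probability larger than $\alpha$. Its intersection with $A_n$ has $\dP_{3/4}$-probability at least $c$ for $n$ large. Therefore
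\[
\dP_p(A_n)\ge c\exp\Big(-\frac{\theta^2(\lambda+\eps)}2(\log n)^2\Big),
\]
which proves \eqref{CR}, since $\theta^2/2=(4p-3)^2/8$.

The proposed test has asymptotic level $\alpha$ by \eqref{BLC} and Markov's inequality for $Z_n^2$. Hoeffding's lemma gives $\E_p[\exp(-\theta M_n-\theta^2W_n/2)]\le1$. By \eqref{MN}, we have on its acceptance region
\[
-\theta M_n-\frac{\theta^2}2W_n=\frac{\theta^2}2W_n-\frac\theta2\big(Z_n^2-\log n\big)+O\big(\sqrt{W_n}\big)\ge\Big(\frac{\theta^2\lambda}2-o(1)\Big)(\log n)^2,
\]
with a deterministic $o(1)$. Markov's inequality provides the matching upper bound.
\end{proof}

\end{document}
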